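# Localized Learning of Nash Equilibria Is Possible Exactly on Networks with Property A

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the networks on which competing agents can learn a Nash equilibrium with sample and communication costs that do not grow with the number of agents. For general-sum networked Markov games on a family of bounded-degree graphs, this is possible if and only if the family has Yu's Property A. On such networks, a model-free localized algorithm makes each agent's expected Nash gap arbitrarily small, with no potential function and no exploration assumption. On every other family, some two-action game forces a universal constant regret on any localized algorithm, even with exact payoff information and shared randomness. We also show that a potential function does not remove the obstruction. On expanders, two-action pairwise potential games on $n$ agents require communication over distance $\Omega(\log n)$, and this order is tight.

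## 1 Introduction

In traffic, communication and power networks, each of many self-interested agents interacts with only a few others. Networked multi-agent reinforcement learning (MARL) tries to turn this sparsity into algorithms whose cost per agent is unaffected by the size of the system.

Zhou, Chen, Lin and Wierman (2023) brought this program to competitive agents. They introduced networked Markov potential games (NMPGs) and bounded the averaged Nash regret of a localized actor-critic method. Their bound contains an additive localization error that does not shrink with more samples. It also contains a visitation coefficient that is at least the number of global states. They asked whether localized algorithms exist beyond NMPGs.

Two issues are therefore unresolved: whether the residual error can be removed, and whether a potential function is what makes local learning possible. Both are part of one question: *on which networks can Nash equilibria be learned locally, to arbitrary accuracy, at a cost independent of the number of agents?*

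### 1.1 Main Contributions

Our main result, Theorem 2, answers this question for general-sum games. The condition is Property A, an amenability condition from coarse geometry. It holds for lattices, trees and planar graphs of bounded degree, and it fails for expanders.

For sufficiency, we give an algorithm that works for every networked Markov game and has no error floor (Theorem 1).

Necessity is the harder direction. We construct hard games on *every* family without Property A. They have one state and two actions per agent. The bound holds even if the agents know the whole graph, share random coins, and read nearby reward functions exactly.

Finally, we prove that potential games are not locally learnable on expanders (Theorem 3). On general networks, a residual error like that of Zhou et al. is thus unavoidable for any algorithm.

### 1.2 Related Work

**MARL in networked systems.** Qu, Wierman and Li (2019) introduced the cooperative model and the truncation argument that our critic uses. Zhou et al. (2023) treated NMPGs. Neuman and Tuschmann (2026) obtain local approximations for a class of sparse stochastic games with a unique equilibrium. Standard guarantees for Markov potential games use the global state and grow with the number of agents (Song, Mei and Bai, 2021; Ding et al., 2022).

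**Network geometry and games.** The closest characterization is due to Hutchcroft, Rospuskova and Tamuz (2026). They show that near-efficient local play of the pure coordination game, under a symmetry constraint on strategies, is possible exactly on hyperfinite networks. Their obstruction concerns welfare, since equilibria of that game are trivial to find. Ours concerns finding any approximate equilibrium. Our clustering step, like their leader selection, uses correlated sampling (Kleinberg and Tardos, 2002).

**Distributed complexity.** Hirvonen et al. (2021) derive lower bounds on convergence to equilibrium from distributed complexity. Balliu et al. (2025) solve local potential problems in polylogarithmically many rounds. In those works all agents must be satisfied simultaneously. Lower bounds for that goal do not bound expected or averaged regret, which allows each agent to fail occasionally.

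**Obstructions to local solutions.** Simon and Tomkowicz (2018) used a parity recursion to build a Bayesian game with no measurable approximate equilibrium. We borrow this recursion. Their strategies depend only on descendants, whereas a localized algorithm also sees ancestors and its own location in the network. Our argument for potential games adapts the two-copy test of Aldous and Bandyopadhyay (2005) and the resampling interpolation of Gamarnik and Sudan (2017).

## 2 Problem Description

**Network structure.** The $n$ agents are the vertices of a connected graph $G$ with degrees at most $\Delta$, where $\Delta\ge2$. Let $N_i^\kappa$ be the ball of radius $\kappa$ around $i$, and let $n(\kappa)=\max_i|N_i^\kappa|\le\Delta^{\kappa+1}$.

**Transitions and rewards.** We use the model of Zhou et al. (2023). Each agent has at most $S$ local states and at most $A$ actions. The initial global state has an arbitrary law. Given the current states and actions, the next local states are independent, and the law of $s_i(t+1)$ depends only on $s_{N_i^1}(t)$ and $a_i(t)$. The reward $r_i\in[0,1]$ is a function of the states and actions in $N_i^{\kappa_r}$.

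**Policies.** A *localized policy* $\xi_i$ maps the local state $s_i$ to a distribution over actions. A *mixed policy* $\pi_i$ is a finite lottery over localized policies, drawn privately at time zero. The objective is
$$J_i(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r_i(s(t),a(t))\in[0,1].$$

**Nash regret.** For a profile $\pi$ and a sequence $\pi(0),\dots,\pi(M-1)$, define
$$\text{NE-Gap}_i(\pi)=\sup_{\xi_i}J_i(\xi_i,\pi_{-i})-J_i(\pi),\qquad \text{Regret}_i=\frac1M\sum_{m<M}\text{NE-Gap}_i(\pi(m)).$$

Mixed profiles with arbitrarily small gaps always exist: each $J_i$ is uniformly continuous, so Nash's theorem can be applied to a fine finite net of localized policies. Lotteries are unnecessary in one-state games. They are also unnecessary in Markov potential games, where a maximizer of the potential is an equilibrium.

**Binary games.** A *binary game* has one state and actions $a_i\in\{\pm1\}$. We identify a policy in such a game with its mean action. A *pairwise potential game* is a binary game with
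$$r_i(a)=\tfrac12+a_i\Big(c_i+\sum_{j\ne i}w_{ij}a_j\Big),\qquad w_{ij}=w_{ji}.$$
It has the exact potential $\sum_ic_ia_i+\sum_{i<j}w_{ij}a_ia_j$, so it is an NMPG.

**Localized learning.** A *protocol* runs in synchronous rounds. In each round, the system takes one step or restarts, each agent observes its own state and reward, and neighbors exchange arbitrary messages. At the end, the agents output a sequence of profiles. The protocol may depend on $G$, but not on the rewards, transitions or initial law. Local computation is unrestricted.

**Definition 1.** A class of games is *locally learnable* on a family $\mathcal G$ of graphs if the following holds. For all $\epsilon>0$ and $\gamma,\kappa_r,S,A$, there is $T$ such that every $G\in\mathcal G$ has a $T$-round protocol with $\max_i\mathbb E[\text{Regret}_i]\le\epsilon$ in every game of the class with these parameters.

Our lower bounds hold in a stronger model.

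**Definition 2.** An *$r$-local algorithm* for binary games on $G$ makes the outputs of each agent $i$ an arbitrary function of a shared random seed and the reward functions $(r_j)_{j\in N_i^r}$. This function may depend on $G$ and $i$.

In one round, information travels at most $\kappa_r$ hops through rewards and one hop through messages. A $T$-round protocol is therefore $T(\kappa_r+1)$-local.

## 3 Networks with Property A

We use the Higson–Roe (2000) form of the property introduced by Yu (2000).

**Definition 3.** A *$(\delta,R)$-witness* for $G$ assigns to each agent $i$ a probability distribution $p_i$ on $N_i^R$, such that $\|p_i-p_j\|_1\le\delta$ for adjacent $i,j$. A family $\mathcal G$ has *Property A* if, for every $\delta>0$, there is $R$ such that every $G\in\mathcal G$ has a $(\delta,R)$-witness.

In words, agents can choose random nearby leaders so that neighbors choose from almost the same distribution.

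### 3.1 Examples

**Lemma 1.** Let $0<\delta\le1$. If $n(R+1)e^{-\delta R/6}\le\delta/6$, then $G$ has a $(\delta,R)$-witness.

This standard fact is proved in Appendix D.1. It shows that families of subexponential growth have Property A. It also shows that every graph has a witness with $R=O(\delta^{-1}\log(n/\delta))$.

Bounded-degree families excluding a fixed minor have Property A as well (Romero, Wrochna and Živný, 2019; Elek, 2021). Expander families do not.

## 4 Algorithm Design

The critic gives each agent an estimate of its objective as a function of nearby policies. The actor partitions the network at random and computes an equilibrium inside each part.

### 4.1 Critic: Localized Importance Sampling

**Algorithm 1** (parameters $K,H,\kappa$).

1. Run $K$ independent episodes of length $H$ with uniformly random actions.
2. Each agent $i$ collects the states and actions of the agents in $N_i^\kappa$.
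3. Agent $i$ forms the estimate
$$\hat J_i(\xi)=\frac1K\sum_{e=1}^K\Big[(1-\gamma)\sum_{t<H}\gamma^tr_i^e(t)\Big]\prod_{j\in N_i^\kappa}\prod_{t<H}|\mathcal A_j|\,\xi_j\big(a_j^e(t)\mid s_j^e(t)\big),$$
where $\mathcal A_j$ is the action set of $j$. The estimate is extended multilinearly to mixed policies.

### 4.2 Actor: Equilibria in Random Clusters

**Algorithm 2** (parameters: a witness $(p_i)$ and a tolerance $\zeta$).

1. Run Algorithm 1.
2. Each agent $w$ privately draws $E_w\sim\mathrm{Exp}(1)$.
3. Each agent $i$ chooses as its leader the $w$ minimizing $E_w/p_i(w)$. Agents with a common leader form a *cluster*. Call $i$ *interior* if its cluster contains $N_i^\kappa$.
4. Each leader collects $\hat J_i$ from its interior agents. It chooses policies for its cluster that minimize, within $\zeta$, the largest estimated Nash gap of an interior agent.
5. The leaders send out these policies, and the agents output them.

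## 5 Algorithm Analysis

### 5.1 Results

We first state the guarantee for Algorithm 2, then the characterization, and then the lower bound for potential games.

**Theorem 1.** Let $\epsilon\in(0,1)$, and set
$$\zeta=\epsilon/11,\qquad H=\Big\lceil\frac{\log(1/\zeta)}{1-\gamma}\Big\rceil,\qquad \kappa=H+\kappa_r.$$
Suppose that $G$ has a $(\zeta/n(\kappa),R)$-witness and that
$$K\ge2\zeta^{-2}A^{2Hn(\kappa)}\big[(SA)^{Hn(\kappa)}+\log n(2R)\big].$$
In every networked Markov game on $G$, Algorithm 2 takes $O(KH+R+\kappa)$ rounds and outputs $\pi$ with
$$\mathbb E[\text{NE-Gap}_i(\pi)]\le\epsilon\qquad\text{for all }i.$$
If the game has an equilibrium in localized policies, the same holds with the leaders restricted to localized policies.

Under Property A, all these parameters can be chosen independently of $n$. We have not optimized the dependence on $\epsilon$.

To control all agents at once, repeat the algorithm $M$ times independently. Inequality (1) in the appendices then gives $\mathbb E\max_i\text{Regret}_i\le\epsilon+\sqrt{2\log(n)/M}$.

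In the next two theorems, $\epsilon_0,\lambda_0,c_0$ are positive absolute constants.

**Theorem 2 (Characterization).** For a family $\mathcal G$ of graphs with degrees at most $\Delta$, the following are equivalent.

- (a) $\mathcal G$ has Property A.
- (b) General-sum networked Markov games are locally learnable on $\mathcal G$.
- (c) Binary games are locally learnable on $\mathcal G$.

Moreover, if (a) fails, there is a reward radius $\kappa_r$, depending only on $\mathcal G$, with the following property. For every $r$, there is $G\in\mathcal G$ on which every $r$-local algorithm has $\mathbb E[\text{Regret}_i]\ge\epsilon_0$ for some binary game and some agent $i$.

An *$L$-walk* on $G$, for $L\ge1$, is a symmetric stochastic matrix $P$, indexed by a nonempty set $W$ of agents, with $P(i,j)=0$ whenever $\mathrm{dist}(i,j)>L$. Let $\lambda(P)$ be its operator norm on vectors orthogonal to the constants.

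**Theorem 3 (Potential games).** Suppose that $G$ has an $L$-walk $P$ on $W$ with $\lambda(P)\le\lambda_0$, and that
$$r+L\le c_0\,\frac{\log|W|}{\log\Delta}.$$
Then every $r$-local algorithm on $G$ has $\mathbb E[\text{Regret}_i]\ge\epsilon_0$ for some pairwise potential game with $\kappa_r=L$ and some agent $i$.

On any bounded-degree expander family, a fixed power of the lazy random walk satisfies the hypothesis. On non-bipartite Ramanujan graphs of sufficiently large constant degree, one can take $L=1$, so that only neighbors interact. Combining Theorem 3 with Theorem 1 and Lemma 1 gives a tight bound.

**Corollary 1.** Fix a bounded-degree expander family, a sufficiently large $\kappa_r$, an accuracy $\epsilon<\epsilon_0$, and $\gamma,S$ and $A\ge2$. The optimal number of rounds is $\Theta(\log n)$, both for pairwise potential games and for general-sum networked Markov games.

### 5.2 Proof Sketch

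**Analysis of the algorithm.** Each agent is interior with high probability. An interior agent is almost unaffected by policies outside its cluster, so its leader can make its gap small.

**Hiding a circuit.** If Property A fails, some subgraphs carry a random walk that spreads out exponentially fast for arbitrarily long times. We use it to place a random tree-shaped circuit in the network with few collisions, in the spirit of Benjamini and Schramm (1997). Each agent is paid to compute one gate. Since every gate feeds many others, a gate and its inputs have almost the same local statistics.

**General-sum games.** The gates compute parities. We reveal the random signs of the circuit in a random order and record when each agent's output becomes predictable. An agent with small regret becomes predictable no earlier than almost all of its inputs. This cannot hold for most agents, because the walk is reversible.

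**Potential games.** In a potential game, each gate also affects the incentives of its inputs. We make this effect small by replacing each input with an average of many copies. On an expander, this average is nearly a function of the subcircuit below it. A resampling argument shows that no function of finite depth can satisfy the resulting majority recursion.

## 6 Conclusion

Whether Nash equilibria of general-sum networked games can be learned locally is determined by the geometry of the network. Property A suffices for all games, and without it even binary games are out of reach.

For potential games, we have proved impossibility on networks containing expanders, but not on every family without Property A. Closing that gap remains open. It is also open which networks allow a small gap on average over the population in general-sum games.

# Appendices

We repeatedly use the standard maximal inequality (Boucheron, Lugosi and Massart, 2013). Suppose that each of $Y_1,\dots,Y_m$ is an average of $s$ independent centered terms, each confined to an interval of length $2$. Then
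$$\mathbb E\max_jY_j\le\sqrt{2\log(m)/s}.\tag{1}$$

## A Proof of Theorem 1

**Clusters.** Let $\delta=\zeta/n(\kappa)$, and let $i,j$ be adjacent. If $p_i(w),p_j(w)>0$, then both agents choose $w$ with probability
$$\Big(\sum_{w'}\max\Big\{\frac{p_i(w')}{p_i(w)},\frac{p_j(w')}{p_j(w)}\Big\}\Big)^{-1}\ge\frac{\min\{p_i(w),p_j(w)\}}{\sum_{w'}\max\{p_i(w'),p_j(w')\}}.$$
Summing over $w$, they share a leader with probability at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. A union bound over a spanning tree of $N_i^\kappa$ shows that $i$ is interior with probability at least $1-\zeta$.

**Critic.** Let $J_i^H$ be the objective truncated after $H$ steps, so that $|J_i-J_i^H|\le\gamma^H\le\zeta$. Influence travels one hop per step, so $J_i^H$ depends only on the policies in $N_i^\kappa$. By a change of measure, $\mathbb E\hat J_i(\xi)$ is the truncated objective when these agents follow $\xi$ and the others act uniformly. Hence $\mathbb E\hat J_i(\xi)=J_i^H(\xi)$.

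Let $\nu_i$ be the law of one episode restricted to $N_i^\kappa$, and let $\hat\nu_i$ be its empirical version. Then
$$e_i:=\sup_\pi|\hat J_i(\pi)-J_i(\pi)|\le\zeta+A^{Hn(\kappa)}\|\hat\nu_i-\nu_i\|_1.$$
There are at most $(SA)^{Hn(\kappa)}$ restricted episodes. Write each $\ell_1$ norm as a maximum over sign vectors and apply (1). The choice of $K$ gives
$$\mathbb E\,e^*\le2\zeta,\qquad\text{where } e^*=\max_{j\in N_i^{2R}}e_j.$$

**Actor.** The cluster of $i$ lies in $N_i^{2R}$. Take a global profile in the permitted policy class whose gaps are all at most $\zeta$. Its restriction to the cluster gives every interior agent an estimated gap of at most $\zeta+2e^*$.

The leader's choice therefore has estimated gaps at most $2\zeta+2e^*$. If $i$ is interior, its true gap is at most $2\zeta+4e^*$. Since gaps never exceed $1$,
$$\mathbb E[\text{NE-Gap}_i(\pi)]\le\zeta+2\zeta+8\zeta=\epsilon.$$
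Sampling takes $O(KH)$ rounds, and communication takes $O(R+\kappa)$ rounds. ∎

## B Analysis of Random Circuits

Fix a symmetric stochastic matrix $P$ on a finite set $W$, and an integer $h\ge2$. Let $\eta$ be the reciprocal of a large integer, and put
$$k=\eta^{-4},\qquad d=k^2,\qquad\mathcal B=\{-\tfrac12,-\tfrac12+\eta,\dots,\tfrac12\}.$$
All constants in $O(\cdot)$ below are absolute. In particular, they do not depend on $P$ or $h$. We set $\operatorname{sgn}(0)=1$.

### B.1 Two Random Circuits

A circuit has layers $V_0,\dots,V_{2h+2}$ with $|V_{j+1}|=q|V_j|$. Each vertex $v$ has a *position* $\mathrm{pos}(v)\in W$ and a *type*. Within a layer, the vertices of a given position and type form a *cell*, and all cells of the layer have equal size. We let the cell sizes tend to infinity.

Each vertex $v$ above layer $0$ has $b$ *slots*. In each slot, it independently picks a *child* in the layer below. The child's position is drawn from $P(\mathrm{pos}(v),\cdot)$, its type is specified below, and it is uniform in the resulting cell. We call $v$ a *parent* of that child.

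Given an assignment $F$ of numbers in $[-1,1]$ to the vertices, each such $v$ has a *field* $\Lambda_v$.

**Parity circuit.** Here $b=50$, $q=k$, and there is only one type. Each vertex has independent uniform *marks* $z_v\in\{\pm1\}$ and $\beta_v\in\mathcal B$. Writing $v_1,\dots,v_b$ for the children, set
$$\Lambda_v=\beta_v+z_v\prod_{\alpha=1}^bF_{v_\alpha}.$$

**Majority circuit.** Here $b=3d$ and $q=1/k$. A type $x$ in layer $j$ is a labeling of the complete ternary tree of depth $j$ by elements of $\{\pm1\}^3\times\mathcal B$. Let $x^1,x^2,x^3$ be its three subtrees. The marks $(\sigma_v,\beta_v)$ of a vertex are the root label of its type. The slots form three groups of size $d$, and the children in group $\alpha$ have type $x^\alpha$. Set
$$\Lambda_v=\beta_v+\sum_{\alpha=1}^3\sigma_{v,\alpha}\bar F_{v,\alpha},$$
where $\bar F_{v,\alpha}$ is the average of $F$ over the children in group $\alpha$.

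In both circuits, the *loss* at $v$ is
$$\ell_v=|\Lambda_v|-F_v\Lambda_v=|\Lambda_v|\cdot|F_v-\operatorname{sgn}\Lambda_v|.$$
It lies in $[0,7]$ and is $2$-Lipschitz in $\Lambda_v$.

**The limit tree.** We define a random tree $\mathbf T$ with root $o$. The root has a uniform position. In the majority case, its type is an i.i.d. uniform labeling of the infinite ternary tree. Then, recursively:

- Each vertex receives a child in every slot that is not yet filled.
- For each slot, each vertex receives an independent $\mathrm{Poisson}(q)$ number of new parents that use it in that slot.
- A new vertex is positioned by one step of $P$ from the vertex that created it.
- Marks and children's types follow the rules above. A new parent's type is a fresh labeling, with the appropriate subtree replaced by its child's type.

Let $B_j(v)$ be the ball of radius $j$ around $v$, with its edge directions, slots, positions and marks, but without types. Write $U=V_h$ and $V=V_{h+1}$.

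**Lemma 2.** Let $v$ be uniform in a cell of $V_j$, where $j\in\{h,h+1\}$. As the cell sizes grow, the following hold.

1. $B_j(v)$ converges in total variation to $B_j(o)$, conditioned on the root's position and truncated type being those of the cell.
2. Any ball of fixed radius around $v$ is a tree with probability tending to $1$.
3. The cell average of any bounded function of $B_h(v)$ converges in probability to the corresponding conditional expectation in $\mathbf T$.

*Proof.* Explore the ball outward from $v$. Children are drawn as in $\mathbf T$. Candidate parents pick a given vertex in a given slot independently, with vanishing probabilities. Since $P$ is symmetric and the subtree maps have fibers of equal size, these probabilities sum to $q$ and give the same law of positions and types as in $\mathbf T$.

The number of explored vertices is tight, so repetitions have vanishing probability. Poisson approximation gives the first two claims. Two explorations from independent starting vertices are likewise asymptotically independent, so Chebyshev's inequality gives the third. ∎

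A *rule* is a function $f$ from such balls of radius $h$, up to isomorphism, to $[-1,1]$. It defines the assignment $F_v=f(B_h(v))$, with $F_v=0$ if the ball is not a tree.

**Proposition 1.** The following holds for all $\eta$ below an absolute constant, and all $h$ and $f$.

1. For the parity circuit, $\mathbb E\,\ell_o>\eta^2$ for every $P$.
2. For the majority circuit, $\mathbb E\,\ell_o>\eta^2$ whenever $\lambda(P)\le\eta^2$.

In both proofs we suppose that $\mathbb E\,\ell_o\le\eta^2$. We work in the finite circuit, take $v\in V$ and $u\in U$ uniform, and omit terms that vanish as the cells grow. By Lemma 2, $\mathbb E\,\ell_v\le\eta^2$, and $B_h(u)$ and $B_h(v)$ have the same limiting law.

### B.2 Proof for the Parity Circuit

The assignment $F$ depends on the wiring, so we need a bound that holds for all assignments at once. Let $Y_v$ consist of the children and marks of $v$. These variables are independent over $v\in V$.

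**Lemma 3.** Consider a family of tests $g(v,Y_v)\in\{0,1\}$. Suppose that, for each realization of $(Y_v)$, the family produces at most $C^{|U|}$ distinct vectors $(g(v,Y_v))_{v\in V}$. Then
$$\mathbb E\sup_g\frac1{|V|}\sum_{v\in V}\big(g(v,Y_v)-\mathbb Eg(v,Y_v)\big)\le3\sqrt{\log(C)/k}.$$

*Proof.* Symmetrization bounds the left side by twice the expected supremum of the averages of $\pm g(v,Y_v)$, with independent uniform signs. Condition on $(Y_v)$ and apply (1), using $|V|=k|U|$. ∎

**Step 1: the outputs nearly satisfy the parity equations.** For a fixed assignment, $\beta_v$ is independent of the rest of $\Lambda_v$. The test $|\Lambda_v|<2\eta$ therefore has probability at most $4\eta$.

Apply Lemma 3 to these tests, over all assignments on $U$ whose values are multiples of $\eta/b$. Rounding $F$ to this grid changes $\Lambda_v$ by at most $\eta$. Thus the actual assignment satisfies $\mathbb P(|\Lambda_v|<\eta)=O(\eta)$, and
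$$\mathbb E(1-|F_v|)\le\mathbb E|F_v-\operatorname{sgn}\Lambda_v|\le\frac{\mathbb E\ell_v}\eta+2\,\mathbb P(|\Lambda_v|<\eta)=O(\eta).$$

The same bound holds for $\mathbb E(1-|F_u|)$. Hence the set $\{u:|F_u|<1-1/(4b)\}$ has expected density $O(\eta)$ in $U$. Apply Lemma 3 to the tests "$v$ has a child in $U'$", over all $U'\subseteq U$. It shows that $v$ has a child in this set with probability $O(\eta)$.

If $v$ has no such child, then $|\prod_\alpha F_{v_\alpha}|\ge3/4$. In that case $|\Lambda_v|\ge1/4$, and the sign of $\Lambda_v$ is that of $z_v\prod_\alpha F_{v_\alpha}$. Taking the opposite sign costs a loss of at least $1/4$. With $X_w=\operatorname{sgn}F_w$, we obtain
$$\mathbb P\Big(X_v\ne z_v\prod_\alpha X_{v_\alpha}\Big)=O(\eta).\tag{2}$$

**Step 2: the parity equations survive conditioning.** The idea of controlling dependence by revealing inputs one at a time appears in Csóka, Harangi and Virág (2020). We use a martingale version.

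Give each vertex $y$ an independent uniform time $t_y\in(0,1)$. Lemma 2 remains valid with these additional marks. Condition on everything except the signs $z_y$, and reveal $z_y$ at time $t_y$. Let $Z_w(t)$ be the conditional mean of $X_w$ at time $t$.

At time $t_y$, the martingale $Z_w$ jumps by $z_yD_w(y)$, where $D_w(y)$ is determined before that time. We have
$$|Z_w(t_y-)|+|D_w(y)|\le1,\qquad\sum_y\mathbb E_zD_w(y)^2\le1,\tag{3}$$
where $\mathbb E_z$ averages over the signs only. Also, $D_w(y)=0$ unless $y\in B_h(w)$. Define
$$\Pi_v(t)=z_v\mathbf 1\{t\ge t_v\}\prod_\alpha Z_{v_\alpha}(t).$$

Expand the jump of this product at time $t_y$ and average over $z_y$. Only terms containing at least two increments remain. By the first inequality in (3), $\Pi_v$ is a martingale plus a drift of total variation at most
$$C_v=\sum_\alpha|D_{v_\alpha}(v)|+\sum_y\sum_{\alpha<\alpha'}|D_{v_\alpha}(y)D_{v_{\alpha'}}(y)|.$$

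Call $v$ *tame* if $B_{2h+2}(v)$ is a tree. By Lemma 2, the other vertices are negligible. We claim that
$$\mathbb E[C_v\mathbf 1\{v\text{ tame}\}]=O(k^{-1/2}).\tag{4}$$

For the first sum in $C_v$, fix $\alpha$. By (3), $\mathbb E\sum_{v\in V}D_{v_\alpha}(v)^2\le|U|$. The Cauchy–Schwarz inequality gives $\mathbb E|D_{v_\alpha}(v)|\le k^{-1/2}$.

For the second sum, fix $y$ and $\alpha<\alpha'$. Draw an edge $\{v_\alpha,v_{\alpha'}\}$ for each tame $v$ with a nonzero term. All these $v$ lie within distance $h+1$ of $y$, so they lie in a single ball that is a tree. The drawn edges therefore form a forest on $U$.

Root each component of this forest. For an edge $\{u,u'\}$ with $u$ farther from the root, use
$$2|D_u(y)D_{u'}(y)|\le\sqrt k\,D_u(y)^2+D_{u'}(y)^2/\sqrt k.$$
Let $\deg(u)$ be the number of slots of vertices in $V$ occupied by $u$. The sum of $|D_u(y)D_{u'}(y)|$ over the forest is then at most
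$$\frac12\sum_{u\in U}\Big(\sqrt k+\frac{\deg(u)}{\sqrt k}\Big)D_u(y)^2.$$
Now sum over $y$, and use (3) and $\sum_u\deg(u)=bk|U|$. The expected total is $O(\sqrt k\,|U|)$. Dividing by $|V|=k|U|$ proves (4).

Let $\tau_w$ be the first time at which $|Z_w(t)|\ge1/2$. It exists because $|Z_w(1)|=1$. Optional stopping, together with (2) and (4), gives
$$\mathbb E|Z_v(\tau_v)-\Pi_v(\tau_v)|\le\mathbb E|X_v-\Pi_v(1)|+O(k^{-1/2})=O(\eta).$$
Thus $|\Pi_v(\tau_v)|>1/4$ with probability $1-O(\eta)$. On that event, $\tau_v\ge t_v>0$, and at most one child has $|Z_{v_\alpha}(\tau_v)|<1/2$.

To break ties, redefine $\tau_w=-t_w$ whenever $\tau_w=0$. We conclude that
$$\mathbb P\big(\tau_{v_\alpha}\le\tau_v\text{ for at least }b-1\text{ slots }\alpha\big)\ge1-O(\eta).\tag{5}$$

**Step 3: reversibility contradicts (5).** The time $\tau_w$ is a function of $B_h(w)$, and it equals $\pm t_y$ for some $y$ in that ball. Hence the distribution function $\psi_i$ of $\tau_o$, given $\mathrm{pos}(o)=i$, is continuous. Choose $m_i$ with $\psi_i(m_i)=1/2$, and set
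$$\chi_i=\sum_jP(i,j)\,\psi_j(m_i).$$

Take $i$ uniform in $W$ and $j\sim P(i,\cdot)$. The pair $(i,j)$ is exchangeable, so $m_j\ge m_i$ with probability at least $1/2$. In that case $\psi_j(m_i)\le1/2$. Therefore the average of $\chi_i$ is at most $3/4$. By Markov's inequality, the set $W'=\{i:\chi_i\le7/8\}$ has density $\omega\ge1/7$.

The event that $\mathrm{pos}(v)\in W'$ and $\tau_v\le m_{\mathrm{pos}(v)}$ has probability $\omega/2$. By (5), the following test holds with probability at least $\omega/2-O(\eta)$:
$$\mathrm{pos}(v)\in W'\quad\text{and}\quad\tau_{v_\alpha}\le m_{\mathrm{pos}(v)}\text{ for at least }b-1\text{ slots }\alpha.\tag{6}$$

Now regard (6) as a family of tests indexed by all $\tau\in\mathbb R^U$. Given the wiring, $\tau_u$ is compared with $\deg(u)$ thresholds. The number of outcome vectors is therefore at most
$$\prod_u(1+\deg(u))\le(1+bk)^{|U|}.$$
By Lemma 3, the probability of (6) exceeds by at most $O(\eta)$ its probability when the children are drawn afresh and $(\tau_u)_{u\in U}$ is held fixed.

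By Lemma 2, a fresh child of a vertex at position $i$ has $\tau\le m_i$ with probability tending to $\chi_i$. Fresh children are independent, so (6) has probability at most
$$\omega\cdot50(7/8)^{49}+O(\eta)\le\omega/4+O(\eta).$$
The two bounds give $1/28\le\omega/4=O(\eta)$, which is false for small $\eta$. ∎

### B.3 Proof for the Majority Circuit

Let $\varphi(x)=\mathbb E[F_o\mid o\text{ has type }x]$. This function depends only on levels $0,\dots,h$ of $x$. Writing $(\sigma,\beta)$ for the root label of $x$, define
$$\Lambda(x)=\beta+\sum_{\alpha=1}^3\sigma_\alpha\varphi(x^\alpha).$$

**Step 1: averaging removes everything except the type.** For an assignment $F$ on $U$, let $\hat F(j,x)$ be its average over the cell $(j,x)$. Fix a group $\alpha$. For $v$ of position $i$ and type $x$, put
$$e_v(F)=\bar F_{v,\alpha}-\sum_jP(i,j)\hat F(j,x^\alpha).$$

For fixed $F$, this is an average of $d$ independent centered terms. It is linear in $F$, so the supremum of $\sum_v|e_v(F)|$ is attained on $\{\pm1\}^U$. Write each absolute value as a maximum over a sign and apply (1):
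$$\mathbb E\sup_F\frac1{|V|}\sum_v|e_v(F)|\le\sqrt{\frac{2(|U|+|V|)\log2}{d|V|}}\le\frac2{\sqrt k}=2\eta^2.$$

For each type, $P\hat F$ differs from the mean of $\hat F$ over $W$ by at most $\lambda(P)\le\eta^2$ in normalized $\ell_2$ norm. By Lemma 2, this mean converges to $\varphi$. Hence
$$\mathbb E|\bar F_{v,\alpha}-\varphi(x^\alpha)|\le3\eta^2.$$
Replacing $\Lambda_v$ by $\Lambda(x)$ therefore increases the expected loss by at most $18\eta^2$. Averaging $F_v$ over the vertices of each type gives
$$\mathbb E\big[|\Lambda(x)|-\varphi(x)\Lambda(x)\big]\le19\eta^2.\tag{7}$$

**Step 2: the majority recursion.** The variables $\sigma,\beta,x^1,x^2,x^3$ are independent, so $\mathbb P(|\Lambda(x)|<\eta)\le2\eta$. By (7),
$$\mathbb E|\varphi(x)-\operatorname{sgn}\Lambda(x)|\le\delta:=23\eta.$$

Let $X=\operatorname{sgn}\varphi$. Then $\mathbb E|\varphi-X|\le\delta$ and $\mathbb P(X\ne\operatorname{sgn}\Lambda)\le\delta$. Each $x^\alpha$ has the same law as $x$, so with probability at least $1-6\delta$,
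$$\sum_\alpha|\varphi(x^\alpha)-X(x^\alpha)|<\tfrac12.$$
Since $|\beta|\le1/2$, on this event $\operatorname{sgn}\Lambda(x)$ is the majority of the three signs $\sigma_\alpha X(x^\alpha)$. Consequently,
$$\mathbb P\Big(X(x)\ne\operatorname{Maj}\big(\sigma_1X(x^1),\sigma_2X(x^2),\sigma_3X(x^3)\big)\Big)\le7\delta.\tag{8}$$

**Step 3: resampling.** Obtain $x'$ from $x$ by resampling each label independently with probability $p$, and let $c(p)=\mathbb E[X(x)X(x')]$. As $X$ depends on finitely many labels, $c$ is continuous, and $c(0)=1$.

Apply (8) to both $x$ and $x'$, and use
$$\operatorname{Maj}(y_1,y_2,y_3)=\tfrac12(y_1+y_2+y_3-y_1y_2y_3).$$
If the root label is resampled, the two majorities have correlation zero. Otherwise, averaging over $\sigma$ removes all cross terms. Thus
$$\Big|c(p)-(1-p)\frac{3c(p)+c(p)^3}4\Big|\le28\delta.$$

For small $\eta$, this gives $c(1)<1/2$, so $c(p)=1/2$ for some $p$. At that $p$, the left side is at least $1/2-13/32=3/32$. This is a contradiction for small $\eta$. ∎

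## C Proofs of Theorems 2 and 3

### C.1 Placing a Circuit in the Network

Fix $\eta$ small enough that Proposition 1 holds and
$$\frac6k+21d\,\mathbb P\big(\mathrm{Poisson}(3k)\ge d\big)\le\frac{\eta^2}4.\tag{9}$$
This is possible because $k=\eta^{-4}$ and $d=k^2$. Set $\epsilon_0=\eta^2/18$.

Next, fix an absolute constant $\rho\in(0,\eta^2]$ such that, for both circuits, the number $\theta=(b(1+q)+1)\rho$ satisfies
$$14(b+2)\theta\le\eta^2/4.\tag{10}$$

**Lemma 4.** Let $h=\lceil(r+2L+1)\log_2\Delta\rceil+2$. Suppose that $G$ has an $L$-walk $P$ on $W$ with
$$\|P^j(i,\cdot)\|_2\le\rho^j\qquad\text{for all }i\in W\text{ and }1\le j\le h+1.\tag{11}$$
Then every $r$-local algorithm has $\mathbb E[\text{Regret}_i]\ge\epsilon_0$ for some agent $i$ in some binary game with $\kappa_r=L$. If also $\lambda(P)\le\eta^2$, the game can be taken to be a pairwise potential game.

*Proof.* Add a uniform index into the output sequence to the shared seed. We may then assume that the algorithm outputs a single profile.

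**The games.** To a ball $B$ of $\mathbf T$ we associate a game $\Gamma(B)$ on $G$. Call a vertex *alone* if no other vertex of $B$ has its position. Write $a_v$ for $a_{\mathrm{pos}(v)}$.

For the parity circuit, if $v$ is alone and all its children lie in $B$, the agent at $\mathrm{pos}(v)$ receives
$$\tfrac12+\tfrac19\,a_v\Big(\beta_v+z_v\prod_\alpha a_{v_\alpha}\Big).$$

For the majority circuit, *keep* an edge of $B$ if both endpoints are alone and the child has at most $d$ parents in $B$. An edge from $v$ to a child $y$ in group $\alpha$ has weight $w_{vy}=w_{yv}=\sigma_{v,\alpha}/d$. If $v$ is alone, the agent at $\mathrm{pos}(v)$ receives
$$\tfrac12+\tfrac19\,a_v\Big(\beta_v+\sum_{\text{kept edges }\{v,y\}}w_{vy}a_y\Big).$$
The bracket has absolute value at most $\frac12+3+1$, so the reward lies in $[0,1]$.

In both cases, all other agents receive $1/2$. The reward radius is at most $L$, and the second game is a pairwise potential game.

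**The rule.** Fix the seed. Let $f(B)$ be the mean action that the algorithm assigns in $\Gamma(B)$ to the agent at the root's position. This is a rule, so Proposition 1 gives $\mathbb E\,\ell_o>\eta^2$.

**The good event.** Let $\mathcal E$ be the event that all of the following hold.

1. Every vertex of $B_{h+1}(o)$ positioned within distance $r+2L$ of $\mathrm{pos}(o)$ has tree distance at most $h-2$ from $o$.
2. The root and its children are alone in $B_h(o)$.
3. In the majority case, each child of $o$ has at most $d$ parents.

The expected number of vertices at tree distance $j$ from $o$, or from a given child of $o$, is at most $(b(1+q)+1)^j$. Given the shape of the tree, positions along any path form a walk with kernel $P$, because $P$ is symmetric.

By (11) and the Cauchy–Schwarz inequality, for $1\le j\le h+1$,
$$P^j(i,i)\le\rho^j,\qquad P^j(i,N_i^{r+2L})\le\Delta^{(r+2L+1)/2}\rho^j\le2^{h-2}\rho^j.$$
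Since $\theta\le1/2$, condition 1 fails with probability at most $2^{h-2}\sum_{j\ge h-1}\theta^j\le2\theta$. Condition 2 fails with probability at most $(b+1)\sum_{j\ge1}\theta^j\le2(b+1)\theta$. Condition 3 fails with probability at most $3d\,\mathbb P(\mathrm{Poisson}(3k)\ge d)$.

**From loss to Nash gap.** Assume $\mathcal E$, and let $u$ be a child of $o$. The reward of an agent in $\Gamma(B)$ is determined by the vertices of $B$ positioned within distance $L$ of it, together with their tree neighbors.

For agents within distance $r+L$ of $\mathrm{pos}(o)$, condition 1 places all these vertices in
$$B_{h-1}(o)\subseteq B_h(o)\cap B_h(u).$$
Hence $\Gamma(B_h(o))$ and $\Gamma(B_h(u))$ have the same reward functions on $N^r_{\mathrm{pos}(u)}$. By locality, the mean action at $\mathrm{pos}(u)$ in the game $\Gamma(B_h(o))$ is $F_u$.

By conditions 2 and 3, the Nash gap $g$ of agent $\mathrm{pos}(o)$ in this game satisfies
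$$9g=|\Lambda'|-F_o\Lambda'.$$
In the parity case, $\Lambda'=\Lambda_o$. In the majority case, $\Lambda'$ also includes the kept edges to parents of $o$. Their total absolute weight has expectation at most $3k/d=3/k$.

Using $\ell_o\le7$, (9) and (10), we obtain
$$\eta^2<\mathbb E\,\ell_o\le9\,\mathbb Eg+\frac6k+7\,\mathbb P(\mathcal E^c)\le9\,\mathbb Eg+\frac{\eta^2}2.$$
Thus $\mathbb Eg>\epsilon_0$ for every seed. Average over the seed. Some realization of $B_h(o)$ then gives a fixed game and a fixed agent with expected gap at least $\epsilon_0$. ∎

### C.2 Proof of Theorem 2

Theorem 1 and the bound $n(\kappa)\le\Delta^{\kappa+1}$ show that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Lemma 5 below provides $L$ such that, for every $h$, some $G\in\mathcal G$ has an $L$-walk satisfying (11). Lemma 4 gives the final assertion of the theorem, with $\kappa_r=L$. Since a $T$-round protocol is $T(L+1)$-local, (c) fails. ∎

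### C.3 Proof of Theorem 3

Take $\lambda_0=\rho/2$ and $c_0=\log2/(14\log(2/\rho))$. With $h$ as in Lemma 4,
$$h+1\le7(r+L)\log_2\Delta\le\frac{\log|W|}{2\log(2/\rho)}.$$
For $1\le j\le h+1$, it follows that
$$\|P^j(i,\cdot)\|_2\le|W|^{-1/2}+\lambda(P)^j\le2(\rho/2)^j\le\rho^j.$$
Also $\lambda(P)\le\eta^2$. Lemma 4 gives the required pairwise potential game. ∎

## D Supporting Results

### D.1 Proof of Lemma 1

Let $g_i(w)=e^{-\delta\,\mathrm{dist}(i,w)/6}$ on $N_i^R$, and $g_i(w)=0$ elsewhere. For adjacent $i,j$, points in both balls contribute at most $(e^{\delta/6}-1)\|g_i\|_1\le(\delta/3)\|g_i\|_1$ to $\|g_i-g_j\|_1$. The remaining points contribute at most $n(R+1)e^{-\delta R/6}\le\delta/6$.

Since $\|g_i\|_1\ge1$, the distributions $p_i=g_i/\|g_i\|_1$ satisfy
$$\|p_i-p_j\|_1\le2\|g_i-g_j\|_1/\|g_i\|_1\le\delta.\qquad∎$$

### D.2 Walks on Networks without Property A

**Lemma 5.** Suppose that $\mathcal G$ does not have Property A, and let $\rho>0$. There is $L$ such that, for every $h$, some $G\in\mathcal G$ has an $L$-walk satisfying (11).

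*Proof.* The first step is due to Romero, Wrochna and Živný (2019) and Elek (2021). We include a proof for completeness.

**Step 1: the following condition implies Property A.**

> (∗) For every $\alpha>0$, there is $K$ such that every nonempty vertex set $W$ in a graph of $\mathcal G$ contains a nonempty set $C$ with $|C|\le K$ and at most $\alpha|C|$ edges from $C$ to $W\setminus C$.

Fix a positive integer $m$, and take $K$ from (∗) with $\alpha=1/(4m(2\Delta)^m)$. Given a probability distribution $\mu$ on the edges of $G\in\mathcal G$, set
$$w(i)=\max_e\mu(e)(2\Delta)^{-\mathrm{dist}(i,e)}.$$
Then $\sum_iw(i)\le4$, and $w(i)\ge\mu(e)$ whenever $i\in e$. The levels $\lfloor\log_{2\Delta}w(i)\rfloor$ of adjacent vertices differ by at most one.

Group the levels into blocks of $m$ consecutive values. For one of the $m$ offsets, the edges between blocks have total weight at most $1/m$.

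In each block $W$, repeatedly remove a set supplied by (∗). This cuts at most $\alpha|W|$ edges. Since $w$ varies by a factor of at most $(2\Delta)^m$ on $W$, these edges have total weight at most $\alpha(2\Delta)^m\sum_{i\in W}w(i)$. Summing over the blocks, we obtain a partition into sets of size at most $K$ that cuts total weight at most $2/m$.

By the minimax theorem, there is a random partition of this kind that cuts each edge with probability at most $2/m$. Split its parts into connected components, and let $p_i$ be the law of the least-numbered vertex in the component of $i$. This is a $(4/m,K)$-witness.

**Step 2: failure of (∗) gives the walk.** There is now $\alpha>0$ with the following property. For every $K$, some $G\in\mathcal G$ contains a nonempty set $W$ in which every set $C$ of size at most $K$ has at least $\alpha|C|$ edges to $W\setminus C$.

Let $f:W\to\mathbb R$ have support of size at most $K$. Apply this property to the level sets of $f^2$, and then use the Cauchy–Schwarz inequality. With sums over the edges inside $W$,
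$$\alpha\|f\|_2^2\le\sum_{ij}|f(i)^2-f(j)^2|\le\Big(\sum_{ij}(f(i)-f(j))^2\Big)^{1/2}\sqrt{2\Delta}\,\|f\|_2.$$

Let $\mathcal L$ be the Laplacian of the subgraph induced on $W$, and let $Q=I-\mathcal L/(2\Delta)$. This is a positive semidefinite $1$-walk. By the last display, every principal submatrix of $Q$ of size at most $K$ has norm at most
$$\rho_0=1-\frac{\alpha^2}{4\Delta^2}<1.$$

Choose $L\ge1$ with $\rho_0^L\le\rho$. Given $h$, take $K=\Delta^{L(h+1)+1}$ and $P=Q^L$. A walk of at most $L(h+1)$ steps from $i$ stays in a ball with at most $K$ vertices. Therefore, for $j\le h+1$,
$$\|P^j(i,\cdot)\|_2\le\rho_0^{Lj}\le\rho^j.\qquad∎$$
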